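# Minimax Limits of Reusable Surrogate Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate index is often fit once, on $N$ observational units, and then used as the outcome in many short experiments. We study how accurately any such index can estimate long-term treatment effects. The model has $d$ short-term outcomes, no covariates, and an unknown observational density bounded above and below. The regression function lies in a symmetric convex class that is stable under translations, rotations and dilations. Risk is the worst case over experiments at bounded $\chi^2$ divergence from the observational population. With equal sample sizes, some index attains the rate $N^{-1/2}$ if and only if the class has $d/2$ derivatives in mean square, and then a linear sieve attains it. For ensemble classes of smoothness $0<\beta<d/2$, such as shallow neural networks, the optimal rate is $N^{-1/4-\beta/(2d)+o(1)}$ for every experiment size of at least $N$. An orthogonal estimator tailored to the experiment attains $N^{-1/2}$ on the same classes. The $d/2$ derivatives are also necessary for root-$N$ estimation from any $\varepsilon$-differentially private release of the observational data.

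**Keywords:** Long-Term Treatment Effects, Surrogate Index, Plug-in Estimation, Minimax Rates

**JEL Codes:** C13, C14

## 1. Introduction

Experimenters who cannot wait for a long-term outcome often replace it with a prediction made from short-term outcomes. The prediction rule, called a surrogate index, is fit on historical data. Much of its appeal is that it can be reused. Athey et al. (2019) propose building libraries of such indices, and online platforms look for a single metric on which to judge all of their experiments (Gupta et al., 2019). An experimenter then computes a difference in means and never handles the historical records, which may be confidential.

Chen and Ritzwoller (2023) derive the efficiency bound for this problem and attain it with Neyman orthogonal moments. Their estimator returns to the observational records for each new experiment. For non-orthogonal estimators, they restrict their theory to sieves, observe that the sufficient conditions look stronger, and find larger biases in simulations. This leaves a basic question open. Could a better algorithm, or a better choice of undersmoothing, produce one index that serves every experiment?

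We answer this question for symmetric convex classes of regression functions that are stable under translations, rotations and dilations of the $d$ short-term outcomes. The method of fitting the index is unrestricted. Risk is the worst case over experiments whose likelihood ratios against the observational population are bounded in mean square. The paper makes three contributions.

First, we give a necessary and sufficient condition. With $N$ observational units and $N$ units in each arm, some index attains the parametric rate exactly when the class has $d/2$ derivatives in mean square (Theorem 3.1). In that case piecewise polynomial least squares attains it. Within these classes, then, restricting attention to sieves loses nothing for root-$N$ estimation, and no other structure can substitute for smoothness.

Second, we find the optimal exponent below this threshold (Theorem 3.2). If the class has smoothness $0<\beta<d/2$, every index has risk at least
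$$N^{-1/4-\beta/(2d)-o(1)},$$
however large the experiment. We construct an index that attains this rate for ensemble classes, meaning convex hulls of families with polynomial covering numbers. For the same classes, an orthogonal estimator attains $N^{-1/2}$ in every dimension. For example, with shallow ReLU networks and $d=21$, the number of short-term outcomes in the simulation of Chen and Ritzwoller, the best index converges at rate $N^{-2/7+o(1)}$. Under one further condition, which this example satisfies, we also find the exponent for experiments with strict overlap and smooth likelihood ratios.

Third, the obstacle is not special to differences in means. Below the same threshold, no $\varepsilon$-differentially private release of the observational data supports the parametric rate, whatever the experimenter does with it (Theorem 3.3).

Section 2 formulates the problem, Section 3 states the main results, Section 4 constructs the estimators, and Section 5 concludes. Proofs are in Appendix A.

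### 1.1 Related literature

Conditions under which particular plug-in estimators are root-$N$ consistent are given by Newey (1994), Chen and White (1999), Newey and Robins (2018), and van der Laan et al. (2023). McGrath and Mukherjee (2022) give upper and lower bounds for plug-ins built on wavelet projections. Our lower bounds cover every method of fitting the index.

The closest question is that of Bickel and Ritov (2003). They ask when one estimator can be both rate optimal as a function estimate and efficient for a family of functionals. We drop the first requirement, so the index may be undersmoothed arbitrarily. Kim et al. (2022) construct one predictor that serves all target populations in a prespecified class of shifts. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove that debiased estimators are optimal when only the errors of given nuisance estimates are known.

Linear methods are known to be suboptimal on nonsmooth classes (Barron, 1993; Donoho and Johnstone, 1998). Those results do not apply here, because an index may depend on the observational data nonlinearly.

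Several of our tools are borrowed. The lower bound in Theorem 3.1 uses a change-of-expectation inequality of the kind developed by Derumigny and Schmidt-Hieber (2023). Theorem 3.2 uses polynomial moment matching (Lepski et al., 1999; Wu and Yang, 2019). Unknown design densities also affect minimax rates in variance estimation (Aronow and Lopatto, 2026). The privacy argument is related to the score calculations of Cai et al. (2021). The orthogonal estimator that we use for comparison is due to Hirshberg and Wager (2021).

### 1.2 Notation

Let $\Omega=[0,1]^d$, with $d$ fixed. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue inner product and norm on $\Omega$, and $f^\circ=f-\int_\Omega f$. The Hölder norm $\|\cdot\|_{C^t}$ dominates the supremum norm and equals it when $t=0$. Positive constants $c,C$ may change from line to line and never depend on the sample sizes.

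## 2. Problem Formulation

We use the Statistical Surrogacy Model of Athey et al. (2019) and Chen and Ritzwoller (2023). We omit pre-treatment covariates and condition on the sample sizes.

### 2.1 Data

The observational sample consists of $N$ independent pairs $(S_i,Y_i)$. The short-term outcomes $S_i\in\Omega$ have an unknown density $p$ with $1/2\le p\le 3/2$. We write $\|f\|_P^2=\int f^2p$. The long-term outcome satisfies $|Y_i|\le1$, and has conditional mean $\nu(s)$ and conditional variance $\sigma^2(s)$.

An independent experiment has $n$ units in each arm $w\in\{0,1\}$. Only their short-term outcomes are observed, and these have density $q_w$. Let $\hat Q_wf$ be the mean of $f(S)$ in arm $w$.

### 2.2 Estimand and Estimators

Under surrogacy and comparability, the long-term average treatment effect is
$$\tau=\langle\nu,q_1-q_0\rangle .$$
Put $\alpha=(q_1-q_0)/p$. The efficient influence function of Chen and Ritzwoller gives the variance bound
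$$V=\frac{\operatorname{Var}_{q_1}\nu+\operatorname{Var}_{q_0}\nu}{n}+\frac1N\int\alpha^2\sigma^2p .$$

**Definition 2.1 (Index Estimators).** An *index* is any measurable, possibly randomized, function $\hat\nu:\Omega\to\mathbb R$ computed from the observational sample. It may depend on $N$, $n$ and the model. The associated estimator is $\hat\tau=\hat Q_1\hat\nu-\hat Q_0\hat\nu$.

Conditioning on the index gives
$$\mathbb E(\hat\tau-\tau)^2=\mathbb E\langle\hat\nu-\nu,q_1-q_0\rangle^2+\frac1n\mathbb E\big[\operatorname{Var}_{q_1}\hat\nu+\operatorname{Var}_{q_0}\hat\nu\big].\tag{2.1}$$

**Definition 2.2 (Experiments and Risk).** The class $\mathcal Q$ consists of the experiments with $\|q_w/p\|_P\le2$ for both arms. For $t\ge0$, the subclass $\mathcal Q_t$ consists of those with $\|q_w/p-1\|_{C^t}\le1/2$. The *risk* of an estimator is its largest root mean squared error over all $p$, all outcome distributions with $\nu$ in a class $\mathcal N$, and all experiments in the stated class. The infimum of this risk over indices is denoted $\mathcal R_{N,n}(\mathcal Q)$ or $\mathcal R_{N,n}(\mathcal Q_t)$.

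On $\mathcal Q$ we have $V\le C(1/n+1/N)$. On $\mathcal Q_t$ strict overlap also holds uniformly.

**Remark 2.1.** Our lower bounds use only experiments with $q_w\ge p/2$. These can be generated from potential outcomes as follows. In the observational population, let treatment $W$ be a fair coin. Given $W=w$, draw $S(w)$ from $p$ and $S(1-w)$ from $2q_{1-w}-p$. Draw each $Y(w)$ from the conditional law of $Y$ at $S(w)$, independently of everything else. Give the experimental population the same potential outcome distribution.

This construction satisfies external validity, surrogacy and comparability, as well as the latent unconfoundedness condition of Athey et al. (2020). The observational $W$ is independent of $(S,Y)$, so recording it would not help. $\square$

### 2.3 Assumptions

Elements of $\mathcal N$ are Borel functions on $\mathbb R^d$.

**Assumption 2.1 (Convexity and Invariance).** The class $\mathcal N$ is convex and symmetric, and $|\nu|\le1$ on $\Omega$ for all $\nu\in\mathcal N$. For each $L$ there is $c_L>0$ such that $s\mapsto c_L\,\nu(\lambda Os+b)$ belongs to $\mathcal N$ whenever $\nu\in\mathcal N$, $O$ is orthogonal, $1\le\lambda\le2$ and $|b|\le L$.

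Informally, the class gives no special role to the coordinates in which short-term outcomes are measured. Hölder balls qualify, as do Sobolev and Besov balls intersected with a supremum norm ball. Additive and sparse models do not. Lower bounds carry over to any larger class.

Fix an integer $r>d/2$ and let $\Delta_vf=f(\cdot+v)-f$. For $h\le1$, we measure smoothness by
$$\omega(h)=\sup_{\nu\in\mathcal N,\,|v|\le h}\|\Delta_v^r\nu\|,\qquad \omega_\infty(h)=\sup_{\nu\in\mathcal N,\,|v|\le h}\ \sup_\Omega|\Delta_v^r\nu| .$$
We say that $\mathcal N$ has *$\beta$ derivatives in mean square* if $\omega(h)=O(h^\beta)$. This is the Besov condition $B^\beta_{2,\infty}$. It has *smoothness $\beta$* if $\omega(h)\asymp h^\beta$.

The next assumption is used only for upper bounds.

**Assumption 2.2 (Ensemble Class).** The class $\mathcal N$ is the convex hull of a symmetric, pointwise measurable family $\mathcal F$. For every probability measure $Q$ on $\Omega$ and every $\epsilon<1$, the family $\mathcal F$ is covered by at most $(C/\epsilon)^C$ balls of radius $\epsilon$ in $L^2(Q)$.

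**Example 2.1 (Shallow Networks).** For an integer $k\ge0$, let $\mathcal N_k$ consist of the networks of arbitrary finite width
$$\sum_ja_j(\theta_j^\top s+b_j)_+^k,\qquad |\theta_j|=1,\qquad\sum_j|a_j|(\sqrt d+|b_j|)^k\le1 .$$
Here $k=0$ gives threshold units and $k=1$ gives ReLU units. Assumption 2.1 holds by homogeneity. Assumption 2.2 holds because single units form a VC-subgraph class.

Take $r>k$. An $r$th difference of one unit is $O(h^k)$ and vanishes outside a slab of width $O(h)$. For the unit $(s_1-1/2)_+^k$, rescaling shows that both orders are exact. Hence $\omega(h)\asymp h^{k+1/2}$ and $\omega_\infty(h)\asymp h^k$.

## 3. Minimax Rates

### 3.1 The Smoothness Threshold

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $n=N$.*

1. *$\mathcal R_{N,N}(\mathcal Q)=O(N^{-1/2})$ if and only if $\omega(h)=O(h^{d/2})$.*
2. *There is a sequence of indices with risk $O(N^{-1/2})$ over $\mathcal Q$, and with mean squared error $V+o(1/N)$ at every fixed distribution in the model, if and only if $\omega(h)=o(h^{d/2})$.*

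*In both cases the sieve index of Definition 4.1 suffices. The conditions remain necessary if $p$ is known to be uniform.*

**Remark 3.1.** The two terms of (2.1) explain the threshold. Since the experiment can point in any direction, the first term requires the bias of the index to be $O(N^{-1/2})$ in $L^2$. The second requires bounded total variance, which lets the index respond to weak signals in only about $N$ directions. Invariance spreads a feature of width $h$ over about $h^{-d}$ directions. Features narrower than $N^{-1/d}$ must therefore have size $O(N^{-1/2})$. $\square$

### 3.2 Rates Below the Threshold

This reasoning suggests that a larger experiment would help, since it tolerates a noisier index. When $p$ is unknown, it does not. Define
$$a(t)=\min\Big\{\frac12,\ \frac14+\frac{\beta}{2d}+\frac td\Big\}.$$

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $\omega(h)\asymp h^\beta$ with $0<\beta<d/2$. Fix $\epsilon>0$ and $t\ge0$. The following hold for all sufficiently large $N$, uniformly in $n$.*

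1. *$\mathcal R_{N,n}(\mathcal Q)\ge N^{-a(0)-\epsilon}$.*
2. *If $\omega_\infty(h)=O(h^{\beta_\infty})$ with $3\beta-2\beta_\infty\le d/2$, then $\mathcal R_{N,n}(\mathcal Q_t)\ge N^{-a(t)-\epsilon}$.*
3. *Under Assumption 2.2,*
$$\mathcal R_{N,n}(\mathcal Q)\le C\big(n^{-1/2}+N^{-a(0)}\log N\big),\qquad \mathcal R_{N,n}(\mathcal Q_t)\le C\big(n^{-1/2}+N^{-a(t)}\log N\big).$$

The condition in Part 2 holds automatically when $\beta\le d/6$, by taking $\beta_\infty=0$. Combining these results with Example 2.1 and Theorem 4.1 gives the following.

**Corollary 3.1.** *Let $\mathcal N=\mathcal N_k$. With $n=N$, an index attains the parametric rate over $\mathcal Q$ if and only if $d\le2k+1$. If $d\ge2k+2$, then, uniformly in $n\ge N$,*
$$\mathcal R_{N,n}(\mathcal Q)=N^{-\frac14-\frac{2k+1}{4d}+o(1)} .$$
*If $d\ge2k+3$, then, uniformly in $n\ge N$,*
$$\mathcal R_{N,n}(\mathcal Q_t)=N^{-\min\{\frac12,\ \frac14+\frac{2k+1}{4d}+\frac td\}+o(1)} .$$
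*For every $d$ and $n\ge N$, the orthogonal estimator of Definition 4.3 has risk $O(N^{-1/2})$ over $\mathcal Q$.*

**Remark 3.2.** Take ReLU networks with $d=21$. Even under strict overlap, an index needs $N\ge n^{7/4-o(1)}$ observational units to match the precision $n^{-1/2}$ of the experiment. The orthogonal estimator needs only $N\asymp n$. With $n=N$, the index has the parametric exponent only if the likelihood ratios of all future experiments are known to have at least $4.5$ derivatives. $\square$

**Remark 3.3.** The lower bound has two steps. First, we build $\nu$ from many features, each too weak to detect. A polynomial weight on their amplitudes isolates the linear part of the response of the index, which reduces an arbitrary learner to a linear smoother. Second, on a cell much smaller than the spacing of the data, the mean of that smoother is nearly a polynomial of bounded degree in the local density. We extrapolate this polynomial to density zero. At that density there are no local observations to respond to. $\square$

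### 3.3 Private Releases

The holder of the observational data could publish something richer than an index. A randomized release $Z$ is *$\varepsilon$-differentially private* if changing one observation changes the probability of every event by a factor of at most $e^\varepsilon$ (Dwork et al., 2006). We allow $Z$ to take values in any standard Borel space. Let $\mathcal R^\varepsilon_{N,n}$ be the infimum of the risk over $\mathcal Q$, among all such releases and all estimators computed from $Z$ and the experimental sample.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds, and fix $\varepsilon>0$.*

1. *If $\mathcal R^\varepsilon_{N,n}=O(N^{-1/2})$ for some sequence $n=n_N$, then $\omega(h)=O(h^{d/2})$.*
2. *If $\omega(h)\asymp h^\beta$ with $0<\beta<d/2$, then $\mathcal R^\varepsilon_{N,n}\ge cN^{-1/4-\beta/(d+2\beta)}$ for all large $N$ and all $n$.*
3. *If $\omega(h)=O(h^{d/2})$, then $\mathcal R^\varepsilon_{N,n}\le C\big(n^{-1/2}+\sqrt{\log N/N}\big)$ for all large $N$.*

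*Parts 1 and 2 hold even if $p$ is known to be uniform.*

We do not claim that the exponent in Part 2 is optimal.

## 4. Estimation

### 4.1 Construction

A dyadic cube of level $j$ has side $2^{-j}$. In this section, polynomials have degree at most $r+t$ in each coordinate, with $t=0$ for the class $\mathcal Q$. Let $D$ be the dimension of this space.

**Definition 4.1 (Sieve Index).** Fix $J$ with $2^{Jd}\le N$. Call a dyadic cube $I$ *good* if every polynomial $f$ satisfies
$$\frac14\int_If^2\le\frac1N\sum_{S_i\in I}f(S_i)^2\le2\int_If^2 .$$
For each $s$, take the smallest good cube of level at most $J$ that contains $s$. Let $\hat\nu(s)$ be the value at $s$ of the least squares polynomial fit to the observations in that cube. If there is no such cube, set $\hat\nu(s)=0$.

The next index treats fine and coarse scales differently. It fits the ensemble after differencing out local polynomials, in the spirit of Yatchew (1997). It then estimates the polynomial part without bias, by the random interpolation of Ermakov and Zolotukhin (1960); see also Dereziński et al. (2022).

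**Definition 4.2 (Ensemble Index).** Let $J$ be the largest level with $K=2^{Jd}\le c_1N/\log N$, for a small constant $c_1$. For a cube $I$ of level $J$, let $b_I$ be the vector of monomials in the coordinates that map $I$ onto $\Omega$. Let $\mathcal F_N\subset\mathcal F$ be a symmetric $N^{-3}$-net in $L^2(\Omega)$ of polynomial size. Replace each $Y_i$ by a random sign with conditional mean $Y_i$, and split the sample in half.

1. Take the first $D+1$ observations of the first half that fall in $I$. Let $\mathcal D_I(f)$ be the determinant of the matrix with rows $(b_I(S_i)^\top,f(S_i))$, and define $\mathcal D_I(Y)$ likewise. Let $\hat f$ minimize $\sum_I(\mathcal D_I(Y)-\mathcal D_I(f))^2$ over the convex hull of $\mathcal F_N$. If some cube has too few observations, set $\hat f=0$.
2. Divide the observations of the second half that fall in $I$ into consecutive blocks of size $D$. Accept each block with probability $\det(b_I(S_i))^2/D^D$, which is at most one by Hadamard's inequality. On $I$, let $\hat U$ be the polynomial that interpolates $Y_i-\hat f(S_i)$ on the first accepted block. If some cube has no accepted block, set $\hat U=0$ everywhere.

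The index is $\hat\nu=\hat f+\hat U$.

The last estimator is not an index estimator, because its weights depend on the experiment.

**Definition 4.3 (Orthogonal Estimator; Hirshberg and Wager, 2021).** For $w\in\mathbb R^N$, put
$$\mathcal I(w)=\sup_{f\in\mathcal N}\Big|\frac1N\sum_iw_if(S_i)-(\hat Q_1-\hat Q_0)f\Big| .$$
Let $\hat w$ minimize $\mathcal I(w)^2+N^{-2}\sum_iw_i^2$. For any estimate $\hat f\in\mathcal N$, set
$$\hat\tau=(\hat Q_1-\hat Q_0)\hat f+\frac1N\sum_i\hat w_i\big(Y_i-\hat f(S_i)\big).$$

### 4.2 Large-Sample Theory

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $N$ is sufficiently large.*

1. *The sieve index has risk at most $C(n^{-1/2}+N^{-1/2}+\omega(2^{-J}))$ over $\mathcal Q$. If $n=N$, $J\to\infty$, $2^{Jd}=o(N)$ and $\omega(2^{-J})=o(N^{-1/2})$, then its mean squared error is $V+o(1/N)$ at every fixed distribution.*
2. *Under Assumption 2.2, with $\omega(h)=O(h^\beta)$ and $0<\beta<d/2$, the ensemble index satisfies the bounds in Theorem 3.2, Part 3.*
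3. *Under Assumption 2.2, the orthogonal estimator has risk at most $C(n^{-1/2}+N^{-1/2})$ over $\mathcal Q$.*

Part 3 is a two-sample version of a known result, and we prove it for completeness. Hirshberg and Wager (2021, Theorem 1) also give conditions under which this estimator is efficient.

## 5. Conclusion

For convex invariant classes, a surrogate index fit in advance supports root-$N$ estimation across experiments only when a linear sieve does. For nonsmooth ensemble classes, the loss is polynomial, and neither a better learner nor a larger experiment removes it. A library of indices should therefore come either with restrictions on the experiments it serves or with a way to compute a correction for each experiment.

Several questions remain. Our exponents are exact only up to a factor $N^{o(1)}$, and they describe worst cases. We have not treated covariates, or classes such as axis-aligned trees that are not rotation invariant. The optimal exponent for private releases is also open.

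## Appendix A. Proofs

### A.1 Auxiliary Lemmas

In all lower bounds $Y\in\{-1,1\}$, so $(p,\nu)$ determines the law of the observational sample. We write $\mathbb E_{p,\nu}$ for expectation over that sample, and $\mathsf E$ for expectation over a random choice of parameters.

**Lemma A.1.** *If an index has risk $R$ over $\mathcal Q$, then for every $(p,\nu)$ and every bounded $u$,*
$$\big(\mathbb E_{p,\nu}\langle\hat\nu^\circ-\nu^\circ,u\rangle^2\big)^{1/2}\le2R\,\|u^\circ/p\|_P .$$
*The same holds for $\mathcal Q_t$, with $\|u^\circ/p\|_{C^t}$ on the right.*

*Proof.* Scale $u$ so that $f=u^\circ/p$ has norm one. For $\mathcal Q$, let $f_\pm$ be the positive and negative parts of $f$. Then $\int f_+p=\int f_-p\le1/2$, and we set
$$q^\pm=p\Big(1-\int f_\pm p+f_\pm\Big).\tag{A.1}$$
For $\mathcal Q_t$, set $q^\pm=p(1\pm f/2)$. In each case $q^\pm\ge p/2$ are admissible densities and $q^+-q^-=u^\circ$. Apply (2.1) with $(q_1,q_0)=(q^\pm,p)$ and use the triangle inequality. $\square$

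Covering a bounded set $B$ by translates of $\Omega$ and using Assumption 2.1 gives
$$\|\Delta_v^r\nu\|_{L^2(B)}\le C_B\,\omega(|v|)\qquad(\nu\in\mathcal N,\ |v|\le1).\tag{A.2}$$
Fix a smooth probability density $\varphi$ supported in the unit ball, and define
$$\mathsf K_\eta f=f-(-1)^r\int\Delta^r_{\eta x}f\ \varphi(x)\,dx .$$
The unshifted terms cancel. Thus $\mathsf K_\eta$ is convolution with a fixed smooth kernel, rescaled to have support of radius $r\eta$. It preserves constants, and $\|\mathsf K_\eta\nu-\nu\|_{L^2(B)}\le C_B\,\omega(\eta)$ on $\mathcal N$.

The next lemma extracts a random feature $g$ of width $h$ from $\mathcal N$, together with a test function $\phi$. Given an integer $M\ge2$, call $h$ *regular* if
$$Mh\le1\quad\text{and}\quad0<\omega(Mh)\le M^{r-1/4}\omega(h).$$

**Lemma A.2.** *Fix an integer $L>d$, and then a sufficiently large $M$. For each regular $h$, with $\omega=\omega(h)$, there is a random pair $(g,\phi)$ of bounded functions on $\Omega$, distributed as $(-g,-\phi)$, with the following properties.*

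1. *$g$ is the restriction of an element of $\mathcal N$, $\|g\|\le C\omega$, and $\|\phi\|\le C$.*
2. *$\mathsf E[\phi(s)g(s')]=\Gamma(s-s')$, where $\Gamma(0)\ge c\omega$ and $|\Gamma(x)|\le C\omega(h/|x|)^L$.*
3. *$\mathsf E\langle\phi,f\rangle^2+\mathsf E\langle g/\omega,f\rangle^2\le Ch^d\|f\|^2$ for all $f\in L^2(\Omega)$.*

*If $\omega(h)\asymp h^\beta$ with $0<\beta<d/2$, then every small $h$ is regular. In that case $\phi$ can be chosen smooth, so that for each multi-index $\iota$ and each $s$,*
$$\mathsf E|h^{|\iota|}\partial^\iota\phi(s)|^2\le C_\iota,\qquad|h^{|\iota|}\partial^\iota\phi(s)|\le C_\iota\,\omega_\infty(h)/\omega .\tag{A.3}$$
*The constants do not depend on $h$.*

*Proof.* **Removing Low Frequencies.** Choose $f\in\mathcal N$ and $|v|\le h$ so that $F=\Delta_v^rf$ has $\|F\|\ge\omega/2$. Let $T$ be translation by $v$, and put
$$A=\Big(\frac1M\sum_{i=0}^{M-1}T^i\Big)^r,\qquad H=(1-A)^L .$$
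Then $AF=M^{-r}\Delta^r_{Mv}f$. The function $H^2F-F$ is a combination of translates of $AF$, with total absolute weight at most $4^L$ and shifts of length at most $2Lr$. By (A.2),
$$\|H^2F-F\|\le C_LM^{-r}\omega(Mh)\le C_LM^{-1/4}\omega\le\omega/8$$
for large $M$, since $C_L$ does not depend on $M$. Let $\phi_0=H^*(1_\Omega F)/\|F\|$, where $H^*$ is the adjoint on $\mathbb R^d$. Then $\int_{\mathbb R^d}\phi_0\,HF\ge3\omega/8$.

When $\omega(h)\asymp h^\beta$, replace $\phi_0$ by $\mathsf K_\eta^*\phi_0$, with $\eta$ a small constant multiple of $h$. This changes the last integral by at most $C\omega(\eta)\le\omega/8$. The function $h^{|\iota|}\partial^\iota\phi_0$ then has $L^2$ norm at most $C_\iota$ and supremum at most $C_\iota\omega_\infty(h)/\omega$.

In either case $\phi_0$ is supported in a centered ball of fixed radius $R_0$. Let $g_0=H(1_{B_1}F)$, where $B_1$ is a fixed ball so large that $g_0(x)=HF(x)$ for $|x|\le R_0+4\sqrt d$. By (A.2), the $L^2(\mathbb R^d)$ norms of $1_{B_1}F$ and $g_0$ are at most $C\omega$.

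**Randomization.** Draw the following independently: a fair sign $\epsilon_0$; a Haar orthogonal matrix $O$; a scalar $\lambda$ with a smooth density compactly supported in $(1,2)$; and $b$ uniform on the centered ball $B$ of radius $R_0+2\sqrt d$. Set
$$g(s)=c_0\epsilon_0\,g_0(\lambda Os+b),\qquad\phi(s)=\epsilon_0\,\phi_0(\lambda Os+b).$$
The function $HF$ is a combination of translates of $f$ with bounded total weight and bounded shifts. So Assumption 2.1 gives Part 1 for a small constant $c_0$. Averaging over $b$ gives (A.3).

**Covariances.** For $f_1,f_2\in\{\phi_0,g_0/\omega\}$, Plancherel's theorem gives
$$\Gamma_{f_1f_2}(x):=\mathsf E\int_{\mathbb R^d}f_1(y)f_2(y+\lambda Ox)\,dy=(2\pi)^{-d}\int\overline{\hat f_1(\xi)}\,\hat f_2(\xi)\,\Phi(|\xi||x|)\,d\xi .$$
Here $\Phi$ is the radial profile of the characteristic function of $\lambda\theta$, with $\theta$ uniform on the sphere. That vector has a smooth, compactly supported density, so $|\Phi(y)|\le C\min\{1,y^{-L}\}$.

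The symbol of $H$ is bounded by $C\min\{1,(h|\xi|)^L\}$. Moreover, $f_2$ is the image under $H$ or $H^*$ of a function with bounded $L^2$ norm. The Cauchy–Schwarz inequality therefore gives
$$|\Gamma_{f_1f_2}(x)|\le C\min\{1,(h/|x|)^L\}.\tag{A.4}$$

For each $s\in\Omega$, the set $B+\lambda Os$ contains the support of $\phi_0$. Hence $\Gamma=c_0\omega|B|^{-1}\Gamma_{\phi_0,\,g_0/\omega}$, which proves Part 2. For Part 3, extend the integral over $b$ to $\mathbb R^d$ to get
$$\mathsf E\langle\phi,f\rangle^2\le|B|^{-1}\iint f(s)f(s')\,\Gamma_{\phi_0\phi_0}(s-s')\,ds\,ds' .$$
By (A.4) and Young's inequality, this is at most $Ch^d\|f\|^2$. The same argument applies to $g/\omega$. $\square$

**Lemma A.3.** *Let $\Theta(h)=\omega(h)h^{-d/2}$. If $\Theta$ is unbounded as $h\to0$, there are regular $h\to0$ along which $\Theta\to\infty$. If $\Theta$ does not tend to zero, there are regular $h\to0$ along which $\Theta$ is bounded away from zero.*

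*Proof.* Start from any sequence with the stated behavior. Replace $h$ by $Mh$ for as long as $Mh\le1$ and $\omega(Mh)>M^{r-1/4}\omega(h)$. Since $r-1/4>d/2$, each replacement increases both $\Theta(h)$ and $\omega(h)h^{-(r-1/4)}$. The latter diverges along the original sequence, and $\omega$ is bounded. So the terminal values tend to zero, and they are eventually regular. $\square$

### A.2 Proof of Theorem 3.1

Sufficiency follows from Theorem 4.1, Part 1. For Part 1, take $2^{Jd}\asymp N$. For Part 2, let $2^{Jd}/N\to0$ slowly enough.

For necessity, let $p=1$, and suppose that the indices have risk at most $C_1N^{-1/2}$. Put $v_N=\mathbb E_{1,0}\|\hat\nu^\circ\|^2$. Applying (2.1) with $\nu=0$ and $q_0=q_1=1$ gives $v_N\le C_1^2$. At this distribution $V=0$, so in Part 2 we also have $v_N\to0$.

Fix $\kappa,\rho>0$. For regular $h$, take $N=\lceil\rho h^{-d}\rceil$ and draw $(g,\phi)$ from Lemma A.2. Let $\nu=\kappa g/(\omega\sqrt N)$. This lies in $\mathcal N$ provided that
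$$\kappa\le\Theta(h)\sqrt\rho .\tag{A.5}$$
The likelihood ratio of $\nu$ against $0$ has second moment $(1+\|\nu\|^2)^N\le e^{C\kappa^2}$. By Cauchy–Schwarz and Lemma A.2, Part 3,
$$\big|\mathsf E\,\mathbb E_{1,\nu}\langle\hat\nu^\circ,\phi\rangle\big|\le Ce^{C\kappa^2}(h^dv_N)^{1/2}.$$
Parts 2 and 3 of that lemma give $\mathsf E\langle\nu^\circ,\phi\rangle\ge\kappa N^{-1/2}(c-Ch^d)$. By Lemma A.1, these two expectations differ by at most $CC_1N^{-1/2}$. Therefore, for small $h$,
$$c\kappa\le CC_1+Ce^{C\kappa^2}\sqrt{\rho v_N}.\tag{A.6}$$

Choose $\kappa$ with $c\kappa>CC_1+1$. If $\Theta$ is unbounded, choose $\rho$ so small that the last term of (A.6) is below one. By Lemma A.3, condition (A.5) holds along a sequence of regular $h\to0$. This contradicts (A.6) and proves Part 1.

If $\Theta$ does not tend to zero, choose $\rho$ so large that (A.5) holds along the sequence of Lemma A.3. Then $v_N\to0$ contradicts (A.6). This proves Part 2. $\square$

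### A.3 Proof of Theorem 3.2

Part 3 is Theorem 4.1, Part 2. We prove Parts 1 and 2 together. Fix an index with risk $R\le1$, a small $\delta\in(0,1/2)$, and an integer $L>d$ to be chosen below. Multiplicative constants may depend on $\delta$ and $L$. The exponents $C_0$ and $C_2$ depend only on $d$, $\beta$ and $t$.

**The Prior.** Set
$$\ell=1/\lceil N^{(1+\delta)/d}\rceil,\quad h=\ell N^{-\delta},\quad\omega=\omega(h),\quad m=\lfloor\omega\sqrt N\rfloor,\quad\gamma=\frac{N^{-\delta}}{2m}.$$
Since $\beta<d/2$, we have $m\to\infty$ when $\delta$ is small. Also $\gamma\omega\asymp N^{-1/2-\delta}$.

Choose a smooth function $\chi$, compactly supported in $(0,1)^d$, with $|\chi|\le1$, $\int\chi=0$, and $\chi=1$ on an open subcube $U$. Choose a nonzero smooth $\zeta\ge0$ compactly supported in $U$. Partition $\Omega$ into cubes $I$ of side $\ell$, and let $\chi_I$, $\zeta_I$ and $U_I$ be the rescaled copies in $I$.

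Draw independently $\theta_I$ uniform on $[-1/2,1/2]$, amplitudes $x_1,\dots,x_m$ uniform on $[-1,1]$, and pairs $(g_j,\phi_j)$ from Lemma A.2 satisfying (A.3). By the Riesz representation theorem on polynomials of degree at most $L$, there are polynomials $w$ and $\psi$ with
$$\mathsf E[w(x_j)x_j^k]=1\{k=1\},\qquad\mathsf E[\psi(\theta_I)\theta_I^k]=(-1)^k\qquad(0\le k\le L).\tag{A.7}$$
Thus $w$ extracts the linear coefficient of a polynomial, and $\psi$ evaluates a polynomial at $-1$. Define
$$p=1+\sum_I\theta_I\chi_I,\qquad\nu=\gamma\sum_{j=1}^mx_jg_j,\qquad u=\Big(\sum_I\psi(\theta_I)\zeta_I\Big)\frac1{\sqrt m}\sum_{j=1}^mw(x_j)\phi_j .$$
Then $p$ is an admissible density and $\nu\in\frac12\mathcal N$. Every cube $I$ has probability exactly $\ell^d$.

For $\mathcal Q$, let $\|f\|_*=\|f\|$. For $\mathcal Q_t$, let
$$\|f\|_*=h^{-t}\max_{|\iota|\le\lceil t\rceil}\ \sup_\Omega|h^{|\iota|}\partial^\iota f| .$$
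We have $|\partial^\iota p|\le Ch^{-|\iota|}$. By the Leibniz rule and interpolation, the norm of $f^\circ/p$ in Lemma A.1 is at most $C\|f\|_*$.

**Smoothing the Index.** We need a crude variance bound that does not involve $n$. Let $\Omega'$ be the union of the supports of the $\zeta_I$, and let $\eta=N^{-2/\beta}$. The distance from $\Omega'$ to $\partial\Omega$ exceeds $r\eta$ for large $N$. So we may define $\check\nu=\mathsf K_\eta\hat\nu^\circ$ on $\Omega'$, and $\check\nu=0$ elsewhere.

Applying Lemma A.1 to the kernel of $\mathsf K_\eta$ at each point gives
$$\mathbb E_{p,f}\|\check\nu\|^2\le CN^{C_0}\qquad\text{for every }f\in\mathcal N.\tag{A.8}$$
Applying it to $\mathsf K_\eta^*u$, and using $\omega(\eta)\le CN^{-2}$, gives
$$\big|\mathbb E_{p,\nu}\langle\check\nu,u\rangle-\langle\nu^\circ,u\rangle\big|\le CR\|u\|_*+CN^{-2}\|u\| .\tag{A.9}$$
We now average the two terms on the left over the prior.

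**The Signal.** Write $\bar\zeta=\sum_I\zeta_I$. By (A.7), the cross terms in $j$ vanish. Parts 2 and 3 of Lemma A.2 give
$$\mathsf E\langle\nu^\circ,u\rangle=\sqrt m\,\gamma\Big(\Gamma(0)\int\bar\zeta-\mathsf E\big[\langle g,1\rangle\langle\phi,\bar\zeta\rangle\big]\Big)\ge c\sqrt m\,N^{-1/2-\delta}.\tag{A.10}$$

**Linearization.** By symmetry in $j$,
$$\mathsf E\,\mathbb E_{p,\nu}\langle\check\nu,u\rangle=\sqrt m\sum_I\mathsf E\Big[\psi(\theta_I)\,w(x_1)\,\mathbb E_{p,\nu}\langle\check\nu,\zeta_I\phi_1\rangle\Big].\tag{A.11}$$
Call a contribution to (A.11) *negligible* if it is $O(N^{C_2-L\delta/2})$. Here $C_2$ is large enough to absorb $\sqrt m$, the number of cubes, a sum over $N$ observations, and (A.8).

Let $\nu'=\nu-\gamma x_1g_1$. The likelihood ratio of $(p,\nu)$ against $(p,\nu')$ is
$$\prod_{i=1}^N(1+x_1\Xi_i)=\sum_{k=0}^Nx_1^ke_k,\qquad\Xi_i=\frac{\gamma Y_ig_1(S_i)}{1+Y_i\nu'(S_i)},$$
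where $e_k$ is the $k$th elementary symmetric polynomial in the $\Xi_i$. Under $(p,\nu')$, the $\Xi_i$ are independent and centered, with variance at most $2\gamma^2\|g_1\|^2\le CN^{-1-2\delta}$. Hence the $e_k$ are orthogonal, and $\mathbb E_{p,\nu'}e_k^2\le(CN^{-2\delta})^k$.

By (A.7), averaging the likelihood ratio against $w(x_1)$ leaves $\sum_i\Xi_i$ plus a remainder of $L^2$ norm $O(N^{-L\delta})$. The contribution of the remainder is negligible, by Cauchy–Schwarz and (A.8).

The pair $(g_1,\phi_1)$ is independent of $(p,\nu')$. Averaging over it shows that (A.11) equals, up to a negligible term,
$$\sqrt m\,\gamma\sum_I\mathsf E\Big[\psi(\theta_I)\,\mathbb E_{p,\nu'}\sum_{i=1}^N\frac{Y_i\,\langle\check\nu,\ \zeta_I\,\Gamma(\cdot-S_i)\rangle}{1+Y_i\nu'(S_i)}\Big].\tag{A.12}$$

**Extrapolation to Zero Density.** If $S_i\notin U_I$, then $S_i$ is at distance at least $c\ell$ from the support of $\zeta_I$. On that support, $|\Gamma(\cdot-S_i)|\le CN^{-L\delta}$. These terms are negligible.

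Let $F_I$ be the sum of the terms in (A.12) with $S_i\in U_I$. As a function of the data, $F_I$ does not depend on $\theta_I$. It vanishes unless $U_I$ contains an observation.

Let $N_I$ be the number of observations in $I$. The event $N_I>L$ has probability at most $(N\ell^d)^{L+1}\le N^{-L\delta}$. Its contribution is negligible, by Cauchy–Schwarz and (A.8).

Let $p_I=p-\theta_I\chi_I$. What remains is
$$\mathbb E_{p,\nu'}\big[F_I1\{N_I\le L\}\big]=\mathbb E_{p_I,\nu'}\Big[F_I1\{N_I\le L\}\prod_{S_i\in I}\big(1+\theta_I\chi_I(S_i)\big)\Big].$$
This is a polynomial in $\theta_I$ of degree at most $L$. Whenever $F_I\ne0$, one factor of the product equals $1+\theta_I$. So the polynomial vanishes at $-1$, and by (A.7) its average against $\psi(\theta_I)$ is zero.

Thus all of (A.11) is negligible. Choose $L$ so that it is $O(N^{-2})$. The summands in $u$ are independent and centered, so $\mathsf E\|u\|\le C$. Combining (A.9) and (A.10) now gives
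$$R\cdot\mathsf E\|u\|_*\ge c\sqrt m\,N^{-1/2-\delta}\ge c\,h^{\beta/2}N^{-1/4-\delta}.\tag{A.13}$$

**The Size of the Experiment.** For $\mathcal Q$ we have $\mathsf E\|u\|_*\le C$. Since $h=N^{-1/d-O(\delta)}$, Part 1 follows by taking $\delta$ small.

For $\mathcal Q_t$, consider $m^{-1/2}\sum_jw(x_j)h^{|\iota|}\partial^\iota\phi_j(s)$. Apply Bernstein's inequality and (A.3) on a grid of polynomially many points $s$. Derivatives of the next order are polynomially bounded, so a fine enough grid controls the supremum over $\Omega$. With the Leibniz rule, this gives
$$\mathsf E\|u\|_*\le Ch^{-t}\Big(1+\frac{\omega_\infty(h)}{\omega\sqrt m}\Big)\log N .$$
The condition of Part 2 implies
$$\frac{\omega_\infty(h)^2}{\omega^2m}\le Ch^{2\beta_\infty-3\beta}N^{-1/2}\le C(Nh^d)^{-1/2}=N^{O(\delta)} .$$
So (A.13) gives $R\ge N^{-1/4-\beta/(2d)-t/d-O(\delta)}$.

It remains to show that $R\ge cN^{-1/2}$. Take $p=1$ and an $f\in\mathcal N$ with $\|f^\circ\|>0$, which exists by Lemma A.2. Take a fixed experiment in $\mathcal Q_t$ with $\langle f,q_1-q_0\rangle\ne0$. The laws under $\nu=0$ and $\nu=N^{-1/2}f$ have $\chi^2$ divergence at most $e-1$, so Le Cam's two-point bound applies. $\square$

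### A.4 Proof of Theorem 3.3

**A Two-Point Bound.** Let $p=1$, and let $h$ be small and regular. We claim that there is $c_2>0$ such that, for integers $m\ge1$,
$$2m\le\omega\sqrt N\quad\text{and}\quad m\sqrt{Nh^d}\le c_2\quad\Longrightarrow\quad\mathcal R^\varepsilon_{N,n}\ge c\sqrt{m/N}.\tag{A.14}$$

Put $\gamma=1/(\omega\sqrt N)$ and $\nu_j=\gamma(g_1+\dots+g_j)$, with independent $g_j$ from Lemma A.2. Then $\nu_j\in\frac12\mathcal N$ for $j\le m$. Privacy makes the conditional laws of $Z$ mutually absolutely continuous. Let $\mu(z\mid\cdot)$ be their densities with respect to one of them.

Fix $j$ and condition on $\nu_{j-1}$. Along the path $\nu_{j-1}+x\gamma g_j$, with $0\le x\le1$, the derivative of the marginal density of $Z$ is
$$\gamma\sum_{i=1}^N\mathbb E_{1,\nu_{j-1}}\big[\Lambda_i\langle g_j,\Psi_i\rangle\big],\qquad\Psi_i(s)=\frac12\sum_{y=\pm1}y\,\mu\big(z\mid\mathrm{data}_{-i},(s,y)\big).$$
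Here $\Lambda_i$ is the likelihood ratio of the other $N-1$ observations. Its second moment is at most $(1+2\gamma^2\|g_j\|^2)^N\le C$.

Let $\mu_i(z)$ be the conditional density with observation $i$ replaced by a fixed record. Privacy gives $|\Psi_i|\le e^\varepsilon\mu_i$ almost everywhere. Apply Cauchy–Schwarz jointly over $g_j$, the other observations, and $z\sim\mu_i$. By Lemma A.2, Part 3,
$$\mathsf E\,\mathbb E_{1,\nu_{j-1}}\int\Lambda_i\,|\langle g_j,\Psi_i\rangle|\,dz\le C\omega h^{d/2}.$$
Sum over $i$ and $j$, and integrate over $x$. The expected total variation distance between the laws of $Z$ under $\nu_m$ and under $0$ is at most $Cm\sqrt{Nh^d}$.

Lemma A.2 also gives $\mathsf E\|g^\circ\|^2\ge c\omega^2$ and $\|g\|\le C\omega$. By independence and symmetry,
$$\mathsf E\|\nu_m^\circ\|^2\ge cm/N,\qquad\mathsf E\|\nu_m^\circ\|^4\le Cm^2/N^2 .$$
By the Paley–Zygmund inequality, $\|\nu_m^\circ\|\ge c\sqrt{m/N}$ with probability bounded below. If $c_2$ is small, Markov's inequality shows that some such realization also has total variation distance at most $1/2$.

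For this realization, use (A.1) to choose an experiment with $q_1-q_0=\nu_m^\circ/\|\nu_m^\circ\|$. The experimental sample has the same law under $\nu_m$ and under $0$. The two effects are $\|\nu_m^\circ\|$ and $0$. Le Cam's bound proves (A.14).

**Parts 1 and 2.** Suppose that $\Theta$ is unbounded. Fix $m$, and take $N=\lfloor c_2^2h^{-d}/m^2\rfloor$ along the sequence of Lemma A.3. Both conditions in (A.14) eventually hold. Since $m$ is arbitrary, $\limsup\sqrt N\,\mathcal R^\varepsilon_{N,n}=\infty$.

For Part 2, take $m$ to be the integer part of a small multiple of $N^{(d-2\beta)/(2d+4\beta)}$, and $h^d=c_2^2/(Nm^2)$. Then (A.14) gives the stated rate.

**Part 3.** Take $K=2^{Jd}$ comparable to a small multiple of $N/\log N$. Fit least squares polynomials on the good cubes of level $J$, and use zero on the other cubes. By (A.15) below, this bounded index equals the sieve index with probability $1-O(N^{-2})$.

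Its coefficients in the rescaled monomial bases are bounded, and changing one observation affects at most two cubes. So adding independent Laplace noise of scale $C/\varepsilon$ to each coefficient makes it $\varepsilon$-differentially private. The noise adds at most
$$C\sum_I\Big(\int_I|q_1-q_0|\Big)^2+\frac Cn\le\frac CK+\frac Cn$$
to (2.1). Theorem 4.1, Part 1 completes the proof. $\square$

### A.5 Proof of Theorem 4.1

We use three standard facts.

* *Piecewise polynomial approximation* (DeVore and Popov, 1988). Consider piecewise polynomials of coordinate degree less than $r$ on the dyadic cubes of level $j$. Their $L^2(\Omega)$ distance from $f$ is at most $C\sup_{|v|\le2^{-j}}\|\Delta_v^rf\|$.
* *Andréief's identity.* For independent copies $Z_1,\dots,Z_k$ of $Z$ and square integrable functions, $\mathbb E[\det(f_j(Z_i))\det(g_j(Z_i))]=k!\det(\mathbb E[f_i(Z)g_j(Z)])$.
* *Maximal inequality* (van der Vaart and Wellner, 1996, Theorem 2.14.1). Suppose a measurable class has envelope $F$ and a bounded uniform entropy integral. Then the supremum of its centered sample means over $N$ observations has second moment at most $C\,\mathbb EF^2/N$.

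**Part 1.** Let $\mathbf b_I$ be a Lebesgue orthonormal polynomial basis on $I$, extended by zero, so that $|\mathbf b_I|\le C|I|^{-1/2}$. Put $\hat G_I=N^{-1}\sum_i\mathbf b_I(S_i)\mathbf b_I(S_i)^\top$. Its mean $G_I$ has eigenvalues in $[1/2,3/2]$. One observation moves $\hat G_I$ by at most $C/(N|I|)$. Bernstein's inequality therefore gives, for each fixed $\epsilon>0$,
$$\mathbb P\big(\|\hat G_I-G_I\|_{\mathrm{op}}>\epsilon\mid S_i\big)\le C_\epsilon e^{-c_\epsilon N|I|}.\tag{A.15}$$

Let $I_j(s)$ be the cube of level $j$ containing $s$, and let $j(s)$ be the selected level. If $j(s)=j<J$, then $I_{j+1}(s)$ is not good. So $\mathbb P(j(s)=j\mid S_i)\le\pi_j$, where $\pi_J=1$ and $\pi_j=C\exp(-cN2^{-jd})$ for $j<J$. No cube is selected with probability at most $Ce^{-cN}$.

Write $\hat\nu(s)=\sum_i\ell_i(s)Y_i$. With $I$ the selected cube,
$$\ell_i(s)=N^{-1}\mathbf b_I(s)^\top\hat G_I^{-1}\mathbf b_I(S_i),\qquad|\ell_i(s)|\le\frac{C\,1\{S_i\in I\}}{N|I|}.$$
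A good cube holds at most $2N|I|$ observations. Hence $|\hat\nu|\le C$, and the second term of (2.1) is at most $C/n$.

Put $u=q_1-q_0$, $w_i=N\langle\ell_i,u\rangle$, and $\mathcal B=\sum_i\ell_i\nu(S_i)-\nu$. The first term of (2.1) equals
$$\mathbb E\langle\mathcal B,u\rangle^2+N^{-1}\mathbb E[w_1^2\sigma^2(S_1)].\tag{A.16}$$

Let $e_j$ be the error of the best piecewise polynomial approximation to $\nu$ at level $j$. The weights reproduce polynomials. So, on the event $j(s)=j$,
$$\mathcal B(s)^2\le2e_j(s)^2+\frac C{N2^{-jd}}\sum_{S_i\in I_j(s)}e_j(S_i)^2 .$$
Since $\Delta^r_{2v}f$ is a sum of $2^r$ translates of $\Delta_v^rf$, (A.2) gives $\omega(2h)\le C\omega(h)$. Taking expectations and integrating over $s$,
$$\mathbb E\|\mathcal B\|^2\le C\sum_{j\le J}\pi_j\,\omega(2^{-j})^2+Ce^{-cN}\le C\omega(2^{-J})^2+Ce^{-cN}.$$

Next, split $w_1=\sum_jw_1^{(j)}$ according to the value of $j(s)$. With $I=I_j(S_1)$,
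$$|w_1^{(j)}|\le C|I|^{-1}\int_I|u(s)|\,1\{j(s)=j\}\,ds .$$
Jensen's inequality gives $\mathbb E(w_1^{(j)})^2\le C\pi_j\|u\|^2$. Minkowski's inequality then gives $\mathbb Ew_1^2\le C\|u\|^2\le C$. This proves the risk bound.

For efficiency, suppose that $N2^{-Jd}\to\infty$. The conditional variance of $\hat\nu(s)$ is at most $C2^{Jd}/N$, so $\mathbb E\|\hat\nu-\nu\|^2\to0$. As $\hat\nu$ is bounded, $\mathbb E\operatorname{Var}_{q_w}\hat\nu\to\operatorname{Var}_{q_w}\nu$. The first term of (A.16) is $o(1/N)$. It remains to show that $w_1-\alpha(S_1)\to0$ in $L^2$.

The maps $\alpha\mapsto w_1$ are linear and uniformly bounded, so it suffices to treat a fixed dyadic step function $\alpha$. The levels $j<J$ contribute $o(1)$, because $\sum_{j<J}\pi_j^{1/2}\to0$. Let $I=I_J(S_1)$, and let $\mathbf c$ be the coefficient vector of the constant function $1$ in the basis $\mathbf b_I$. For large $J$,
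$$w_1^{(J)}=1\{I\text{ is good}\}\ \alpha(S_1)\ \mathbf c^\top G_I\hat G_I^{-1}\mathbf b_I(S_1).$$
This is bounded, and by (A.15) it differs from $\alpha(S_1)$ by $o_p(1)$. Bounded convergence finishes the proof of Part 1.

**Part 2.** Let $\Pi$ be the $L^2(P)$ projection onto piecewise polynomials of level $J$. Let $P_I$ be the law of $S$ given $S\in I$. The Gram matrix of $b_I$ under $P_I$ has eigenvalues in $[c,C]$.

By Andréief's identity, each block in the second step is accepted with probability at least $c$. So, for small $c_1$, both steps succeed with probability $1-O(N^{-2})$. The defaults are bounded, so failures contribute $O(N^{-2})$ to the bounds below. Throughout, we condition on the cube in which each observation falls. Observations in different cubes are then independent.

For the first step, Andréief's identity gives
$$\mathbb E\,\mathcal D_I(f)^2=(D+1)!\,\det\Big(\int b_Ib_I^\top dP_I\Big)\int(f-\Pi f)^2dP_I .$$
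Hence $K^{-1}\sum_I\mathbb E\mathcal D_I(f)^2\asymp\|f-\Pi f\|_P^2$. For $f\in\mathcal N$, this is at most $C\omega(2^{-J})^2$.

The function $\nu$ is within $N^{-3}$ of the convex hull of $\mathcal F_N$. Outcomes are binary, so moving $\nu$ into that hull changes the law of the sample by $O(N^{-2})$ in total variation. In analyzing $\hat f$, we may therefore assume that $\nu$ lies in the hull. Put
$$\rho^2=\omega(2^{-J})\sqrt{\frac{\log N}K}+\frac{\log N}K\le CN^{-1/2-\beta/d}\log^2N .$$

For $f,f'\in\mathcal F_N$, consider the products $\mathcal D_I(f)\mathcal D_I(f')$ and $\mathcal D_I(f)\mathcal D_I(Y-\nu)$. They are bounded, and their variances average at most $C\omega(2^{-J})^2$ over $I$. The second has mean zero. By Bernstein's inequality and a union bound, with probability $1-O(N^{-2})$ all of their averages over $I$ are within $C\rho^2$ of their expectations. By bilinearity, the same holds on the convex hull.

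The least squares inequality
$$\sum_I\mathcal D_I(\hat f-\nu)^2\le2\sum_I\mathcal D_I(\hat f-\nu)\,\mathcal D_I(Y-\nu)$$
then yields
$$\mathbb E\|(1-\Pi)(\hat f-\nu)\|_P^2\le C\rho^2.\tag{A.17}$$

For the second step, condition on $\hat f$ and on success, and write $Z=Y-\hat f(S)$. Let $e_1,\dots,e_D$ be a $P_I$-orthonormal polynomial basis. Put $\mathsf D=\det(e_j(S_i))$, and let $\mathsf D_j$ be the same determinant with column $j$ replaced by $(Z_i)$.

The accepted blocks are independent across cubes. Each has density $\mathsf D^2/D!$ relative to independent sampling. By Cramer's rule, the $j$th coefficient of $\hat U$ is $\mathsf D_j/\mathsf D$. By Andréief's identity, its mean is $\mathbb E[Ze_j(S)\mid S\in I]$, and its second moment is at most $\mathbb E[Z^2\mid S\in I]\le4$.

Thus $\hat U$ has mean $\Pi(\nu-\hat f)$, and $\mathbb E\hat U(s)^2\le C$ for each $s$. The second term of (2.1) is at most $C/n$. For the first term, write
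$$\langle\hat\nu-\nu,q_1-q_0\rangle=\int\big[(1-\Pi)(\hat f-\nu)\big]\big[(1-\Pi)\alpha\big]\,p+\int\big[\hat U-\Pi(\nu-\hat f)\big]\,\alpha p .$$
The last integral is a sum of independent centered terms over cubes. Its variance is at most $C\sum_IP(I)\int_I\alpha^2p\le C/K$. With (A.17), the risk is at most
$$C\big(n^{-1/2}+K^{-1/2}+\rho\,\|\alpha-\Pi\alpha\|_P\big).$$
Finally, $\|\alpha-\Pi\alpha\|_P\le4$ on $\mathcal Q$. By Taylor's theorem, it is at most $CK^{-t/d}$ on $\mathcal Q_t$.

**Part 3.** Since $\nu-\hat f\in2\mathcal N$,
$$|\hat\tau-\tau|\le\big|(\hat Q_1-\hat Q_0)\nu-\tau\big|+2\,\mathcal I(\hat w)+\Big|\frac1N\sum_i\hat w_i\big(Y_i-\nu(S_i)\big)\Big| .$$
The weights depend only on short-term outcomes. So the mean squared error is at most
$$\frac Cn+C\,\mathbb E\Big[\mathcal I(\hat w)^2+N^{-2}\sum_i\hat w_i^2\Big].$$
This bound can only increase if $\hat w_i$ is replaced by $\alpha(S_i)$. For those weights, $\mathcal I$ is at most the sum of three centered empirical suprema. One is over $\alpha\mathcal F$ in the observational sample, and the other two are over $\mathcal F$ in the two arms. By Assumption 2.2, these classes have bounded uniform entropy integrals, with envelopes $|\alpha|$ and $1$. The maximal inequality and $\|\alpha\|_P\le4$ give the bound $C(1/n+1/N)$. $\square$
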